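# Lower Bounds for Adaptive Subgradient Methods with Limited Scalar Feedback in Federated Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated incremental subgradient method (FISM) of Boontawee, Prangprakhon, and Nimana minimizes a strongly convex function over the minimizers of a sum of convex losses. It never evaluates a function or an inner product. This letter determines how much such information can help. We study deterministic methods built from subgradients, projections, and linear combinations. They may adapt in any way to $Q$ exact scalars, each a linear combination of function values and inner products. The dimension is unrestricted and the client sizes are fixed.

For Lipschitz data on a bounded set, with a strong convexity modulus as small as the tolerance $\epsilon$, accuracy $\epsilon$ at both levels requires order $\epsilon^{-2-2^{1-Q}}$ sequential subgradient calls for each fixed $Q$. This order is attained by $Q+1$ runs of FISM. About $\log_2\log_2(1/\epsilon)$ scalars are necessary and sufficient to come within logarithmic factors of $\epsilon^{-2}$. For minimum-norm selection on compact sets of arbitrary size, with subgradients of at most linear growth, the corresponding number is $\log_2\log_2\log_2(1/\epsilon)+O(1)$.

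## I. Introduction

In federated learning, clients send model updates to a server, which combines them with weights that are often fixed before training. Scalars such as loss values and update norms enter when the method is tuned or its stepsizes are adapted. For minimizing one Lipschitz convex function with known constants in high dimension, these scalars are unnecessary, because a prescribed stepsize already gives the optimal worst-case rate [11]. We show that they become necessary when the server must also select among the minimizers, and we count how many it needs.

### A. Problem and Existing Methods

The problem studied in [1] is

$$
\text{minimize } H(x)\quad\text{subject to}\quad x\in\operatorname*{argmin}_{y\in X}F(y),\qquad F:=\sum_{i=1}^S\sum_{j=1}^{I_i}f^i_j. \tag{P}
$$

Here client $i$ holds the convex losses $f^i_j:\mathbb R^n\to\mathbb R$, the function $H:\mathbb R^n\to\mathbb R$ is $\mu_H$-strongly convex with $\mu_H>0$, and $X$ is compact and convex. After a translation, the starting point is $x_1=0\in X$. Put $m:=\sum_iI_i$, $I:=\max_iI_i$, and $\kappa:=SI/m\ge1$. With $x_H^*$ the solution of (P), define

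$$
E_F(x):=\frac{F(x)-F(x_H^*)}{m},\qquad E_H(x):=H(x)-H(x_H^*).
$$

Given $\epsilon_F,\epsilon_H\in(0,1/2]$, the goal is a point $x\in X$ with

$$
E_F(x)\le\epsilon_F,\qquad E_H(x)\le\epsilon_H. \tag{1}
$$

This is the usual notion of a weak optimal solution [6].

We consider two normalized classes separately. The first puts no lower bound on $\mu_H$. The second has the outer objective of the location problem in [1], with the anchor as starting point.

**Assumption 1.** The diameter of $X$ is at most $1$, and all subgradients of $H$ and of the $f^i_j$ at points of $X$ have norm at most $1$.

**Assumption 2.** We have $H(x)=\frac12\|x\|^2$ and $\|x_H^*\|\le1$, and all subgradients of the $f_j^i$ at $x\in X$ have norm at most $1+\|x\|$.

FISM descends from iterative regularization [2] and its incremental form [3]. In round $k$, the server sends $x_k$ and $\mathcal H_k\in\partial H(x_k)$. Each client starts from $x^i_{k,1}=x_k$, and the updates are

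$$
x^i_{k,j+1}=P_X\Big[x^i_{k,j}-\gamma_kg^i_{k,j}-\frac{\gamma_k\lambda_k}{m}\mathcal H_k\Big],\qquad x_{k+1}=\frac1S\sum_{i=1}^Sx^i_{k,I_i+1}, \tag{2}
$$

where $g^i_{k,j}\in\partial f^i_j(x^i_{k,j})$. For suitable prescribed stepsizes, [1] proves convergence to $x_H^*$ and an inner rate $O(K^{-1/2+\xi})$ for an average of $K$ iterates, for any $\xi\in(0,1/2)$. Its closing remarks point to the cost of tuning and to adaptive variants.

Two kinds of guarantees are known for (1) with $\epsilon_F=\epsilon_H=\epsilon$. With prescribed parameters, Kaushik and Yousefian [4] obtain $O(\epsilon^{-4})$ iterations. For smooth stochastic federated problems, Ebrahimi *et al.* [5] obtain $O(\epsilon^{-4})$ rounds, or $O(\epsilon^{-3})$ under strong convexity. With function values at every iteration, Zhang *et al.* [6] reach $\epsilon^{-2}$ up to a logarithm. Wang *et al.* [7] give a related bisection method that needs access to sublevel sets of $H$.

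The closest earlier lower bound is $\Omega(\epsilon_F^{-2}+\epsilon_H^{-2})$ in [6], which does not distinguish these kinds of methods. Song *et al.* [8] prove sharp restrictions on the regularization parameter for exact regularized minimizers under an error bound. Arjevani and Shamir [9] prove lower bounds for single-level methods whose coefficients depend only on given side information. None of these results limits a method that chooses a few real-valued observations during its run.

### B. Contributions

We allow a method to request scalars in $R\ge0$ successive batches of sizes $b_1,\dots,b_R\ge1$, and to adapt freely after each batch. Put

$$
Q:=\sum_rb_r,\qquad L:=\prod_r(b_r+1).
$$

Our results concern the deterministic methods of Section II in unrestricted dimension. Up to powers of $L$ and factors depending on the client sizes, the number of sequential subgradient calls needed for (1) is as follows.

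- Under Assumption 1, it is $\epsilon_F^{-2}\epsilon_H^{-2/L}+\epsilon_H^{-2}$.
- Under Assumption 2 with $\epsilon_H\ge\epsilon_F^2$, it lies between $\epsilon_F^{-2}\epsilon_H^{-3/(4^L-1)}$ and $\epsilon_F^{-2}\epsilon_H^{-1/(2^L-1)}$.

Both upper bounds use FISM. In either class, every bounded number of scalars leaves a polynomial loss. In the first, an exact real number improves the exponent no more than one step of bisection does. The main tool is an adversary that defeats adaptive real-valued observations (Lemma 5).

*Notations:* We write $[s]=\{1,\dots,s\}$ and $t_+=\max\{t,0\}$. The vectors $e_t$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $P_X$ is the Euclidean projection onto $X$. We also use $M:=\prod_r(2b_r+1)$, which satisfies $M\le L^2$.

## II. Subgradient Methods with Limited Scalar Feedback

A method maintains a list of vectors. A *measurement* is a linear combination of numbers $f^i_j(v)$, $H(v)$, and $\langle v,v'\rangle$, where $v,v'$ range over the list.

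> **Algorithm 1: General method with budget $(b_1,\dots,b_R)$**
>
> 1. Start with the list containing $x_1=0$.
> 2. Perform finitely many of the following operations, in any order.
>    - Append a linear combination of listed vectors, or the projection onto $X$ of a listed vector.
>    - Append a subgradient of $H$ or of some $f^i_j$ at a listed vector.
>    - Pause. There are $R$ pauses. At the $r$-th, specify $b_r$ measurements and receive their exact values.
> 3. Output a listed vector.
>
> Every choice, including every coefficient, is an arbitrary deterministic function of the dimension, the client sizes, the tolerances, and the values received so far.

The *depth* of $x_1$ is zero. The depth of a new vector is the largest depth of the vectors from which it is formed, plus one if it is a subgradient. A method has depth $T$ if no listed vector ever has larger depth. It *solves* a class if its output lies in $X$ and satisfies (1) for every instance of the class and every selection of subgradients.

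**Remark 3.** A total of $K$ rounds of (2) has depth at most $IK$. The model allows momentum, averaging, restarts, negative coefficients, and unlimited parallel work. Comparing the losses of $b+1$ schedules uses one batch of size $b$. A line-search test, a normalization, or a Polyak step uses a bounded number of measurements. Any method making at most $Q$ measurements can be given the budget $(1,\dots,1)$, for which $L=2^Q$.

In this section, set $N:=T+1$ and $\delta:=N^{-1/2}$. All losses in our examples equal one function $f$, so $E_F=f-\min_Xf$.

We use the classical chain function [11, Sec. 3.2]

$$
\chi(z):=\max_{t\in[N]}(-z_t),\qquad z\in\mathbb R^N,
$$

with the subgradient $-e_{t(z)}$, where $t(z)$ is the least maximizing index. For $d<N$,

$$
z_{d+1}=\dots=z_N\quad\Longrightarrow\quad t(z)\le d+1. \tag{3}
$$

A chain is also used to hide the inner solution set in [6]. We first record the standard single-level bounds.

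**Lemma 4.** If a method of depth $T$ solves either class, then $\epsilon_F\ge\delta$. If it solves the class of Assumption 1, then also $\epsilon_H\ge\delta/3$.

*Proof.* Let $X=[0,\delta]^N$. In both examples below, (3) shows by induction that vectors of depth $d$ vanish after coordinate $d$. Hence $\chi\ge0$ at the output.

First take $f=\delta+\chi$ and $H=\frac\mu2\|z\|^2$, with $\mu=\epsilon_H$ under Assumption 1 and $\mu=1$ under Assumption 2. Since $\min_Xf=0$, we get $\epsilon_F\ge\delta$.

Next take $f=0$ and $H=\frac12\chi+\frac{\epsilon_H}2\|z\|^2$. The output has $H\ge0$, while $H(\delta\mathbf 1)=(\epsilon_H-\delta)/2$. Thus $\epsilon_H\ge(\delta-\epsilon_H)/2$. ∎

Our main examples have $L$ special coordinates with weights $\theta_1,\dots,\theta_L$. A coordinate of large weight must be fitted to keep $E_F$ small. A coordinate of small weight must be left near zero to keep $E_H$ small. Every measurement will be affine in $\theta$. The next lemma shows that one weight can always be kept undecided.

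**Lemma 5.** Let $\beta_0,\dots,\beta_L>0$ satisfy $\beta_l\le\beta_{l-1}/M$. A deterministic player examines an unknown $\theta\in\mathbb R^L_+$ with $\sum_l\theta_l\le\beta_0$ in $R$ stages. At stage $r$, using the earlier answers, it chooses an affine map $\mathbb R^L\to\mathbb R^{b_r}$ and receives its value at $\theta$. Then there are $c\in[L]$ and two such vectors $\theta^+,\theta^-$ that produce the same answers and satisfy

$$
\theta^+_c=\beta_{c-1}/M,\qquad\theta^-_c=\beta_c,\qquad\theta^-_l\le\beta_l\quad(l<c). \tag{4}
$$

*Proof.* We maintain an interval of indices $J\subset[L]$ with least element $a$, a number $M'\ge1$, and an affine map $\Theta$ from

$$
\Sigma:=\Big\{\vartheta\in\mathbb R_+^J:\ \sum_{l\in J}\vartheta_l\le\beta_{a-1}/M'\Big\}
$$

to $\mathbb R^L_+$. They have the following properties:

1. The restriction of $\Theta(\vartheta)$ to $J$ is $\vartheta$.
2. We have $\sum_l\Theta_l(\vartheta)\le\beta_0$, and $\Theta_l(\vartheta)\le\beta_l$ for $l<a$.
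3. All points of $\Theta(\Sigma)$ have produced the same answers so far.

Initially $J=[L]$, $M'=1$, and $\Theta$ is the identity.

Consider a stage of size $b$. By property 3, the player chooses the same map for all points of $\Theta(\Sigma)$. Its composition with $\Theta$ has the form

$$
\vartheta\mapsto w_0+\sum_{l\in J}\vartheta_lw_l,\qquad w_0,w_l\in\mathbb R^b.
$$

Among the bases of $\operatorname{span}\{w_l:l\in J\}$ drawn from these vectors, choose one of largest volume, indexed by $P\subset J$. Take $P=\emptyset$ if the span is zero. This is a barycentric spanner in the sense of [12]: by Cramer's rule,

$$
w_l=\sum_{p\in P}\omega_{pl}w_p\quad\text{with}\quad|\omega_{pl}|\le1.
$$

Split $J$ into $b+1$ consecutive intervals of equal length. Since $|P|\le b$, one of them misses $P$. Call it $J'$, let $a'$ be its least element, and put

$$
h:=\frac{\beta_{a'-1}}{(2b+1)M'}.
$$

Given $\vartheta'\in\mathbb R_+^{J'}$ with sum at most $h$, extend it to $\vartheta\in\mathbb R^J$ by

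$$
\vartheta_p:=h-\sum_{l\in J'}\omega_{pl}\vartheta'_l\in[0,2h]\qquad(p\in P),
$$

and by zero outside $J'\cup P$. The sum of its entries is at most $(2b+1)h\le\beta_{a-1}/M'$, so $\vartheta\in\Sigma$. The new answer is $w_0+h\sum_{p\in P}w_p$, which is independent of $\vartheta'$. For $a\le l<a'$, we have $\vartheta_l\le2h\le\beta_{a'-1}\le\beta_l$. The three properties therefore hold for $J'$, $(2b+1)M'$, and $\vartheta'\mapsto\Theta(\vartheta)$.

After the last stage, $J=\{c\}$ and $M'=M$. Take $\theta^+=\Theta(\beta_{c-1}/M)$ and $\theta^-=\Theta(\beta_c)$. ∎

We now prove the main lower bound. Its scaling step uses the linearity in function values and Gram matrices that underlies performance estimation [10].

**Theorem 6.** If a method with budget $(b_1,\dots,b_R)$ and depth $T$ solves the class of Assumption 1, then

$$
T+1\ge2^{-21}L^{-6}\big(\epsilon_F^{-2}\epsilon_H^{-2/L}+\epsilon_H^{-2}\big).
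$$

This holds even if it only has to solve the instances with $\mu_H=\epsilon_H$, $\min_XF=0$, and $n\le T+L+1$.

*Proof.* Define

$$
B:=\frac{32LM\epsilon_F}{\delta},\qquad\beta_l:=\frac14B^{-l},\qquad s_l:=\frac{16M\epsilon_F}{\beta_{l-1}}=\frac{\delta}{2L\beta_l}.
$$

Lemma 4 gives $B\ge M$. Suppose, for a contradiction, that $\beta_L\ge8\epsilon_H$. Lemma 4 then also gives $s_1\le\dots\le s_L\le3/16$.

*The instances.* For $\theta\in\mathbb R_+^L$ with sum at most $1/4$, put $\rho_l=\sqrt{\theta_l}$. On the variables $(y,z)\in\mathbb R^L\times\mathbb R^N$, define

$$
X=\prod_{l=1}^L[0,\rho_l]\times[0,\delta/2]^N,\qquad H=\frac12\|y\|^2+\frac{\epsilon_H}2\|z\|^2,
$$

$$
f=\frac12\varphi_+,\qquad\varphi(y,z)=\sum_{l=1}^Ls_l\rho_l(\rho_l-y_l)_++\chi(z).
$$

The squared diameter of $X$ is at most $1/2$, and $\|\nabla H\|\le1$ on $X$. The Lipschitz constant of $f$ is at most $\frac12(1+\sum_ls_l^2\theta_l)^{1/2}\le1$. Thus Assumption 1 holds. Moreover, $\min_Xf=f(\rho,0)=0$.

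Wherever $\varphi\ge0$, select the subgradient of $f$ given by

$$
-\tfrac12\big((s_l\rho_l\,1_{\{y_l<\rho_l\}})_{l\in[L]},\ e_{t(z)}\big). \tag{5}
$$

*The measurements are affine.* Fix a sequence of operations of depth at most $T$, including their coefficients. We claim that every listed vector has the form

$$
v=(\rho_1q_1,\dots,\rho_Lq_L,\ z), \tag{6}
$$

where $q$ and $z$ do not depend on $\theta$, and $z_t=0$ whenever $t$ exceeds the depth of $v$.

Linear combinations and gradients of $H$ preserve this form. The projection clips each $q_l$ to $[0,1]$ and each $z_t$ to $[0,\delta/2]$. At a vector (6) we have $z_N=0$, so $\varphi(v)\ge0$ and (5) applies. That subgradient has the required form by (3), with $q_l$ replaced by $-\frac12s_l1_{\{q_l<1\}}$. These statements also hold when $\rho_l=0$. The claim follows by induction.

In particular,

$$
2f(v)=\sum_ls_l\theta_l(1-q_l)_++\chi(z),\qquad\chi(z)\ge0. \tag{7}
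$$

This value is affine in $\theta$. By (6), so are $H(v)$ and all inner products of listed vectors.

The answers received so far determine all operations up to the next pause, so the method is a player in Lemma 5. Take $c$ and $\theta^\pm$ from that lemma. The method performs the same operations on both instances. Its two outputs therefore have the form (6) with the same $q$.

*The instance $\theta^+$.* Here $s_c\theta_c^+=16\epsilon_F$. By (7), the inner guarantee forces $q_c\ge7/8$.

*The instance $\theta=\theta^-$.* Let $u\in X$ have $y_l=0$ for $l\le c$, $y_l=\rho_l$ for $l>c$, and $z=\frac\delta2\mathbf 1$. By (4),

$$
\varphi(u)=\sum_{l\le c}s_l\theta_l-\frac\delta2\le L\cdot\frac\delta{2L}-\frac\delta2=0.
$$

Hence $u$ minimizes $f$, and

$$
H(x_H^*)\le H(u)=\frac12\sum_{l>c}\theta_l+\frac{\epsilon_H}8.
$$

For $l>c$ we have $s_l\ge16\epsilon_F/\beta_c$. Thus (7) and the inner guarantee give

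$$
\sum_{l>c}\theta_l(1-q_l)_+\le\beta_c/8.
$$

Since $q_l^2\ge1-2(1-q_l)_+$, the output $\hat x$ satisfies

$$
H(\hat x)-\frac12\sum_{l>c}\theta_l\ \ge\ \frac12\Big(\frac78\Big)^2\beta_c-\frac{\beta_c}8\ >\ \frac{\beta_c}4. \tag{8}
$$

It follows that $E_H(\hat x)>\beta_L/4-\epsilon_H/8>\epsilon_H$, a contradiction.

We conclude that $\beta_L<8\epsilon_H$, so $B>\epsilon_H^{-1/L}/32$. Since $B\le32L^3\epsilon_F\sqrt N$, we obtain

$$
N>2^{-20}L^{-6}\epsilon_F^{-2}\epsilon_H^{-2/L}.
$$

Averaging this with the bound $N\ge\epsilon_H^{-2}/9$ from Lemma 4 proves the theorem. ∎

The point $u$ above makes a long move in $z$, which is affordable because $\mu_H$ is small. For $\mu_H=1$, we instead attach to each special coordinate a block on which the method must go uphill whenever it fits that coordinate. Tilted chains were used to push the last subgradient iterate uphill in [14]. Here a conservation law gives the required inequality for every listed vector and arbitrary coefficients.

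**Theorem 7.** Let $\epsilon_H\ge\epsilon_F^2$. If a method with budget $(b_1,\dots,b_R)$ and depth $T$ solves the class of Assumption 2, then

$$
T+1\ge2^{-19}L^{-5}\,\epsilon_F^{-2}\epsilon_H^{-3/(4^L-1)}.
$$

*Proof.* Define

$$
B:=2^{13}LM^2N\epsilon_F^2,\qquad\beta_0:=\frac12,\qquad\beta_l:=\frac{\beta_{l-1}^4}B,
$$

$$
s_l:=\frac{64M\epsilon_F}{\beta_{l-1}^2},\qquad\eta:=\frac1{\sqrt{2L}}.
$$

Then

$$
s_l^2\beta_l=\frac{\eta^2}N,\qquad2\beta_L=(8B)^{-(4^L-1)/3}. \tag{9}
$$

Lemma 4 gives $B\ge M$. Suppose that $\beta_L\ge4\epsilon_H$. Then $N\beta_L\ge4N\epsilon_F^2\ge4$, and (9) gives $s_1\le\dots\le s_L\le1$.

*The functions.* For $\theta\in\mathbb R_+^L$ with sum at most $1/2$, put $\rho_l=\sqrt{\theta_l}$. For $x=(y,z^1,\dots,z^L)$ with $z^l\in\mathbb R^N$, let $\varphi=\sum_l\varphi_l$, where

$$
\varphi_l(x)=\frac{s_l}2(y_l-\rho_l)^2+\frac{s_l}2\|z^l\|^2+\eta\Big(\chi(z^l)+\frac1N\sum_tz^l_t\Big).
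$$

Each $\varphi_l$ is nonnegative and vanishes when $y_l=\rho_l$ and $z^l=0$. Every subgradient of $\varphi$ at $x$ has norm at most

$$
\Big(\sum_ls_l^2\theta_l+L\eta^2\Big)^{1/2}+\|x\|\le1+\|x\|.
$$

Select the subgradient whose components in $y_l$ and $z^l$ are

$$
s_l(y_l-\rho_l)\qquad\text{and}\qquad s_lz^l+\eta\big(\mathbf 1/N-e_{t(z^l)}\big). \tag{10}
$$

*The measurements are affine.* For the moment, run the method with $f=\varphi$ and with every projection replaced by the identity. For a fixed sequence of operations, each listed vector of depth $d$ satisfies

$$
y_l=\rho_lq_l,\qquad\sum_tz^l_t=0,\qquad z^l_t=-\frac{\eta q_l}{Ns_l}\quad(t>d), \tag{11}
$$

where $q$ and the $z^l$ are independent of $\theta$. Indeed, linear combinations and $\nabla H(v)=v$ preserve (11). By (3), the subgradient (10) satisfies (11) with $d+1$ in place of $d$ and $s_l(q_l-1)$ in place of $q_l$.

All measurements are therefore affine in $\theta$. Lemma 5 supplies $c$ and $\theta^\pm$ whose outputs share the same $q$. Let $X$ be a closed ball about zero, of radius at least $1$, that contains all vectors listed in these two runs. The projections in both runs are then indeed the identity.

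*The instance $\theta^+$.* Take $f=\varphi$. Its minimizer has norm at most $1$, so Assumption 2 holds. Since $s_c\theta_c^+=64\epsilon_F/\beta_{c-1}\ge128\epsilon_F$, the inner guarantee gives $|1-q_c|\le1/8$.

*The instance $\theta=\theta^-$.* At every listed vector, (11) gives $\chi(z^l)\ge\max\{0,-z_N^l\}$. By (9) and (11), this means $\eta\chi(z^l)\ge s_l\beta_l(q_l)_+$. For $l\le c$ we have $\theta_l\le\beta_l$, and hence

$$
\varphi_l\ \ge\ \frac{s_l\theta_l}2(1-q_l)^2+s_l\beta_l(q_l)_+\ \ge\ \frac{s_l\theta_l}2. \tag{12}
$$

Put $\varphi_*:=\frac12\sum_{l\le c}s_l\theta_l$ and take $f=\max\{\varphi,\varphi_*\}$. By (12), $f=\varphi$ at every listed vector, and (10) remains a valid subgradient there. The run is therefore unchanged.

Let $u$ have $y_l=\rho_l$ for $l>c$ and all other coordinates zero. Then $f(u)=\varphi_*$, so $u$ minimizes $f$, and

$$
H(x_H^*)\le\frac12\sum_{l>c}\theta_l.
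$$

In particular, Assumption 2 holds for this instance too.

At the output, (12) and the inner guarantee give $\sum_{l>c}s_l\theta_l(1-q_l)^2\le2\epsilon_F$. For $l>c$ we have $s_l\ge64\epsilon_F/\beta_c^2$. The Cauchy–Schwarz inequality now yields

$$
\sum_{l>c}\theta_l|1-q_l|\le\Big(\frac12\cdot\frac{\beta_c^2}{32}\Big)^{1/2}=\frac{\beta_c}8.
$$

Thus (8) holds again, and $E_H(\hat x)>\beta_c/4\ge\epsilon_H$, a contradiction.

Hence $\beta_L<4\epsilon_H$. By (9), $64B>\epsilon_H^{-3/(4^L-1)}$. Substituting the definition of $B$ and using $M\le L^2$ proves the theorem. ∎

## III. Tuned Federated Incremental Subgradient Method

We next show how closely FISM approaches these bounds. Fix numbers $1=\beta_0\ge\beta_1\ge\dots\ge\beta_L=\epsilon_H$, and put

$$
\epsilon_0:=\epsilon_F/4,\qquad\nu_l:=\epsilon_0/\beta_{l-1}.
$$

To *run level $l$* means to run (2) from $x_1$ with $\lambda_k\equiv m\nu_l$ and to form an average $\hat x_l$ of the iterates such that

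$$
E_F(\hat x_l)+\nu_lE_H(\hat x_l)\le\nu_l\beta_l. \tag{13}
$$

Lemma 9 below achieves this without measurements.

> **Algorithm 2: Tuned FISM**
>
> 1. Run level $1$. Set $d_1=0$, $a=1$, and $h=L$.
> 2. For $r=1,\dots,R$:
>    - Replace $h$ by $h/(b_r+1)$.
>    - Run the levels $l=a+h,\dots,a+b_rh$ and measure $d_l=(F(\hat x_l)-F(\hat x_1))/m$.
>    - Replace $a$ by the largest $l\in\{a,a+h,\dots,a+b_rh\}$ with $d_l\le\epsilon_0$.
> 3. If $a=L$, output $\hat x_L$. Otherwise output $(1-w)\hat x_a+w\hat x_{a+1}$, where $w=\epsilon_0/d_{a+1}$.

**Remark 8.** Each measurement is one aggregated loss difference, and no value of $H$ is used. The ingredients are known: Morozov's discrepancy principle [15], bisection on a logarithmic parameter scale as in [16], and interpolation between two Lagrangian solutions as in [17]. The next lemma follows the incremental analysis of [1], [18] and the weighted averaging of [19].

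**Lemma 9.** Let $\nu>0$ and $\beta\in(0,1]$. With $\lambda_k\equiv m\nu$ and prescribed stepsizes and averaging weights, $K$ rounds of FISM give a point $\hat x\in X$ with $E_F(\hat x)+\nu E_H(\hat x)\le\nu\beta$ in each of these cases:

(i) Assumption 1 holds and $K=\lceil\kappa(1+\nu)^2/(\nu\beta)^2\rceil$.

(ii) Assumption 2 holds, $\nu\le1$, and $K=\lceil192\kappa/(\nu^2\beta)\rceil$.

*Proof.* Write

$$
\alpha_k=m\gamma_k/S,\qquad V_k=\|x_k-x_H^*\|^2,\qquad\Delta_k=E_F(x_k)+\nu E_H(x_k).
$$

Suppose that $\|g\|+\nu\|\mathcal H_k\|\le G$ for all subgradients $g$ of the losses at the local iterates of round $k$, including $x_k$. Then $\|x^i_{k,j}-x_k\|\le(j-1)\gamma_kG$. Convexity and strong convexity give

$$
\begin{aligned}
\langle g^i_{k,j}+\nu\mathcal H_k,\ x^i_{k,j}-x_H^*\rangle\ \ge\ & f^i_j(x_k)-f^i_j(x_H^*)+\nu E_H(x_k)\\
&+\frac{\nu\mu_H}2V_k-(j-1)\gamma_kG^2.
\end{aligned}
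$$

Expand $\|x^i_{k,j+1}-x_H^*\|^2$ using the nonexpansiveness of $P_X$, and insert this bound. The error terms of client $i$ sum to $\gamma_k^2G^2\sum_j(2j-1)=\gamma_k^2G^2I_i^2$. Averaging over the clients, with Jensen's inequality and $\sum_iI_i^2\le Im$, gives

$$
V_{k+1}\le(1-\alpha_k\nu\mu_H)V_k-2\alpha_k\Delta_k+\kappa\alpha_k^2G^2. \tag{14}
$$

In case (i), take $G=1+\nu$ and $\alpha_k=1/(G\sqrt{\kappa K})$. Summing (14) gives

$$
\frac1K\sum_{k=1}^K\Delta_k\le G\sqrt{\kappa/K}\le\nu\beta.
$$

By convexity, the uniform average of $x_1,\dots,x_K$ has the required property.

In case (ii), take $k_0=64\kappa/\nu^2$ and $\alpha_k=2/(\nu(k+k_0))$. Then $I\gamma_k=\kappa\alpha_k\le\nu/32$.

We first show by induction that $V_k\le4$. This holds for $k=1$. If it holds for $k$, then $\|x_k\|\le3$. An induction over the local steps shows that each has length at most $8\gamma_k$ and that all local iterates have norm at most $4$. Thus $G=8$ is valid. Since $\Delta_k\ge-\nu/2$, (14) gives

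$$
V_{k+1}\le(1-\alpha_k\nu)V_k+3\alpha_k\nu\le4.
$$

With $t=k+k_0$, (14) now implies

$$
(t-1)\Delta_k\le\frac\nu4\big((t-1)(t-2)V_k-t(t-1)V_{k+1}\big)+\nu k_0.
$$

The right-hand sides for $k\in[K]$ sum to at most $\nu k_0^2/4+\nu k_0K$. The weights $k+k_0-1$ sum to at least $K^2/2$. Since $K\ge3k_0/\beta$, the weighted average of the iterates satisfies $E_F+\nu E_H\le3\nu k_0/K\le\nu\beta$. ∎

**Theorem 10.** Algorithm 2 has budget $(b_1,\dots,b_R)$ and uses $Q+1$ runs of FISM.

(i) With $\beta_l=\epsilon_H^{l/L}$, it solves the class of Assumption 1, and its number of rounds is at most

$$
64\kappa(Q+1)\big(\epsilon_F^{-2}\epsilon_H^{-2/L}+\epsilon_H^{-2}\big).
$$

(ii) Let $\epsilon_H\ge\epsilon_F^2$. With $\beta_l=\epsilon_H^{(2^l-1)/(2^L-1)}$, it solves the class of Assumption 2, and its number of rounds is at most

$$
2^{12}\kappa(Q+1)\,\epsilon_F^{-2}\epsilon_H^{-1/(2^L-1)}.
$$

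*Proof.* In case (i), $\nu_l\beta_l=\epsilon_0\epsilon_H^{1/L}$ and $\beta_l\ge\epsilon_H$. In case (ii), $\nu_l^2\beta_l=\epsilon_0^2\epsilon_H^{1/(2^L-1)}$, and $\nu_l\le1$ because $\beta_{l-1}\ge\s\epsilon_H^{1/2}\ge\epsilon_F$. The round counts follow from Lemma 9.

In both classes, $E_F\ge0$ and $E_H\ge-1$ on $X$. Thus (13) gives $E_F(\hat x_1)\le2\epsilon_0$ and $E_H(\hat x_l)\le\beta_l$.

Each pass through Step 2 preserves two facts: $d_a\le\epsilon_0$, and either $a+h=L+1$ or $d_{a+h}$ has been measured and exceeds $\epsilon_0$. At the end, $h=1$.

If $a=L$, the output has $E_F\le3\epsilon_0$ and $E_H\le\epsilon_H$. Otherwise $w\in(0,1)$, and the output $\hat x$ satisfies

$$
E_F(\hat x)\le E_F(\hat x_1)+(1-w)d_a+wd_{a+1}\le4\epsilon_0.
$$

Since $E_F(\hat x_{a+1})\ge d_{a+1}$, (13) also gives

$$
E_H(\hat x)\le(1-w)\beta_a+w\Big(\beta_{a+1}-\frac{d_{a+1}}{\nu_{a+1}}\Big)\le\beta_a-\frac{\epsilon_0}{\nu_{a+1}}=0.\qquad∎
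$$

Combining the bounds shows how far the rate in [1] can be improved. Below, the client sizes are fixed, and methods may depend on the horizon.

**Corollary 11.**

(i) Fix a budget and $\xi\in[0,1/2)$. Under Assumption 1, among methods of depth $O(K)$ with worst-case inner error $O(K^{-1/2+\xi})$, the best worst-case outer error has order

$$
K^{-\min\{L\xi,\,1/2\}}.
$$

For $\xi=0$, the worst-case outer error stays bounded away from zero under either assumption.

(ii) Fix $p>0$. Let $\epsilon_F=\epsilon_H=\epsilon\to0$ and $\Lambda=\log_2(1/\epsilon)$. The least number of measurements with which depth $\epsilon^{-2}\Lambda^p$ suffices is

$$
\begin{aligned}
&\log_2\Lambda-\log_2\log_2\Lambda+O(1)&&\text{under Assumption 1},\\
&\log_2\log_2\Lambda+O(1)&&\text{under Assumption 2}.
\end{aligned}
$$

*Proof.* For (i), substitute a constant multiple of $K^{-1/2+\xi}$ for $\epsilon_F$ in Theorems 6 and 10. For Assumption 2 and $\xi=0$, apply Theorem 7 with $\epsilon_H$ the larger of the outer error and $\epsilon_F^2$.

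For (ii), use batches of size one, so that $L=2^Q$. For necessity we may assume $L\le\Lambda$. Taking logarithms in Theorems 6 and 7 gives $\Lambda/L=O(\log\Lambda)$ and $\Lambda/4^L=O(\log\Lambda)$, respectively. For sufficiency, apply Theorem 10 with $L$ the least power of two that is at least $4\Lambda/(p\log_2\Lambda)$ or $\log_2\Lambda$, respectively. ∎

**Remark 12.** Under Assumption 1 with equal tolerances, zero, one, and two measurements give the optimal orders $\epsilon^{-4}$, $\epsilon^{-3}$, and $\epsilon^{-5/2}$. Under Assumption 2, our two exponents differ for $L\ge2$. However, one further measurement doubles $L$ and gives FISM the exponent $1/(4^L-1)$, which beats every method with the original budget. A doubly logarithmic lower bound on adaptive linear measurements is also known in sparse recovery [13], by a different, information-theoretic argument.

## IV. Concluding Remarks

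In the model considered here, no bounded number of function values or inner products can remove the loss $\xi$ from the inner rate of [1] while keeping the outer error uniformly small. Under Assumption 1, tuned FISM has the optimal exponents for every arrangement of a fixed number of scalars into batches. The obstruction occurs even when all clients hold the same loss.

The hard instances grow in dimension with the horizon, so they are consistent with the convergence of FISM on each fixed instance. We have not determined the optimal dependence on the client sizes. Theorem 7 uses large constraint sets and subgradients of linear growth, so the case of a fixed modulus on a set of unit diameter is not settled. Neither is the exact exponent under Assumption 2 for $L\ge2$. Randomized methods, coordinatewise adaptive rules, and methods that read an explicit description of $X$ lie outside our model.
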